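# Quasi-polynomial approximation schemes for net profit in logistics network design on minor-free networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vendor managed inventory; Facility location; Net profit; Approximation scheme; Graph minors

## Abstract

We consider the network design model of Shu et al. (2012), which combines warehouse location, retailer selection, pricing and two-echelon replenishment. Its objective, net profit, can be an arbitrarily small difference between revenue and cost. For road networks that exclude a fixed minor, including planar networks and the Euclidean plane, we give guarantees that do not depend on the profit margin.

With one price per warehouse and freight charged at cost, we obtain a $1-\varepsilon$ fraction of the profit attainable when inventory costs and delivery distances are $1+\varepsilon$ times larger. With retailer-specific prices, only the inventory allowance is needed. Both algorithms run in quasi-polynomial time when the numerical data have quasi-polynomial range. For the profit form of uncapacitated facility location, we obtain a quasi-polynomial approximation scheme with no allowance and no restriction on the data. Removing either allowance from the inventory model, or the restriction on the network, makes approximation within $n^{1/2-\delta}$ NP-hard.

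## 1. Introduction

Under vendor managed inventory (VMI), one firm controls the stock at its warehouses and retailers. It can therefore choose locations, prices, replenishment cycles and customers together. Shu et al. (2012) modelled this choice as a set-packing problem that maximizes net profit, and solved it by branch-and-price. They closed by asking for approximation algorithms. To our knowledge, none has been given.

The difficulty is cancellation. A design whose cost is within 1% of optimal may lose the entire profit. Known guarantees for net profit vanish with the margin, even without inventory or pricing, and on general networks this is unavoidable. We show that it is avoidable on *minor-free* networks, meaning those with no complete minor of some fixed order $t$. Planar networks have $t=5$.

Our contribution has three parts, and the first two concern minor-free networks.

First, we approximate the model of Shu et al., with warehouse-specific prices and any nondecreasing freight tariff charged at cost (Theorem 3). Our design is feasible for the true data. It earns at least $1-\varepsilon$ times the best profit of a firm whose inventory costs and delivery distances are larger by the factor $1+\varepsilon$. No allowance is made on fixed costs or reserve prices. The running time is $2^{\mathrm{poly}(\log(n\Phi)/\varepsilon)}$, where $n$ is the size of the instance and $\Phi$ bounds the range of the data.

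Second, with retailer-specific prices we treat transportation exactly, leaving only the inventory allowance (Theorem 2). The model already approximates inventory cost to within about 2%. For the profit form of uncapacitated facility location we obtain $1-\varepsilon$ times the true optimum in quasi-polynomial time (Theorem 1).

Third, each allowance is necessary even on trees, and no such result holds on general networks, unless NP has quasi-polynomial algorithms (Theorem 4).

The method is to guess a few warehouses of an optimal design. Once their alternatives are taken into account, the delivery routes that still matter rarely meet. The network can then be split while discarding only a few warehouses. A discarded warehouse costs its *profit*, because its fixed cost disappears together with its revenue.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 develops the algorithm, and Section 5 applies it. Section 6 proves the lower bounds. Sections 7 and 8 give extensions and open questions.

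## 2. Literature review

One stream of research integrates location and inventory. Shen et al. (2003) and Teo and Shu (2004) minimize cost, and Li et al. (2013) give constant-factor algorithms for models of this kind. Zhang (2001), Shen (2006) and Shu et al. (2012) maximize profit subject to reserve prices. Geunes et al. (2011) approximate market-selection problems, with cost plus lost revenue as the objective.

A second stream studies the profit form of facility location. Cornuéjols et al. (1977) and Ageev and Sviridenko (1999) measure error against a shifted objective. Feige et al. (2013) obtain profit $R-C-C\ln(R/C)$ against a solution with revenue $R$ and opening cost $C$, and prove matching hardness. When the margin is small, the guaranteed fraction of profit is about half the margin.

A third stream exploits planarity. Cohen-Addad et al. (2019) give an approximation scheme for planar facility location, and Le (2026) embeds planar metrics into graphs of small treewidth. Their errors are proportional to cost or distance. Bhore et al. (2026) treat geometric coverage under a budget.

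The closest work is by Pilipczuk et al. (2020), who build on Adamaszek et al. (2019). They give a quasi-polynomial scheme for packing an explicit list of weighted connected subgraphs of a planar graph. We borrow their plan of sampling the optimum, guessing a separator and recursing. Their separators are closed curves. Here there are exponentially many service areas, these areas can overlap, and the network need not have an embedding, so the separators must be obtained differently.

We also use the sampling argument of Clarkson and Shor (1989), in the fractional form of Chan and Har-Peled (2012), and the contraction of Voronoi cells to a minor, as in Browne and Chang (2026). Our list of partitions is generated in the spirit of Carr and Vempala (2002). The separator bound comes from Lee (2017) and Korhonen and Lokshtanov (2024). Bonnet and Chang (2026) give a quasi-polynomial scheme for weighted independent set under related separator assumptions.

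## 3. Model development

### 3.1. Notations and assumptions

**Sets**

- $V$: vertices of a connected road network $G$, with nonnegative edge lengths and shortest-path distance $d$.
- $I$, $W$: retailers and potential warehouses, located at vertices. We put $n=|V|+|I|+|W|$.

**Inputs and parameters**

- $\lambda_i$, $v_i$: demand rate and reserve price of retailer $i$.
- $K_i$, $K_w$: ordering costs.
- $h_i$, $h_w$: holding cost rates, with $h_w\le h_i$ for all $w,i$.
- $F_w\ge0$, $c_w\ge0$: fixed cost and unit inbound cost of warehouse $w$.
- $g$: a nonnegative, nondecreasing freight tariff.

**Decision variables**

- $x_{w,S}\in\{0,1\}$: whether $w$ serves exactly the nonempty set $S\subseteq I$.

Let $\Phi\ge2$ be such that all demand rates, ordering costs and holding rates lie in $[1/\Phi,\Phi]$. Under mill pricing, defined below, we also require that $v_i\le\Phi$ and that all nonzero warehouse–retailer distances lie in $[1/\Phi,\Phi]$. Fixed costs are unrestricted.

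Outside Section 6, $G$ has no complete minor of a fixed order $t\ge3$. Hence there is a constant $\nabla\ge1$ such that every simple minor of $G$ with $k$ vertices has at most $\nabla k$ edges (Mader, 1967). By attaching edges of length zero, we may place distinct warehouses at distinct vertices. Throughout, $0<\varepsilon\le1$, hidden constants may depend on $t$, and running times count arithmetic operations, including square roots.

### 3.2. Model formulation

Following Roundy (1985) and Shu et al., the inventory cost of serving $S$ from $w$ is

$$J(w,S)=\min_{T>0}\Big\{\frac{K_w}{T}+\sum_{i\in S}\varphi_i(h_w,T)\Big\},$$

$$\varphi_i(h,T)=\min_{\tau>0}\Big\{\frac{K_i}{\tau}+\frac{\lambda_ih_i\tau}{2}+\frac{\lambda_ih\,(T-\tau)^+}{2}\Big\}.$$

Under *mill pricing*, the policy of Shu et al., warehouse $w$ sets one price $p$. It can serve $i$ only if $p+g(d(i,w))\le v_i$. Its profit is

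$$R_{w,S}=\sum_{i\in S}\lambda_i(p-c_w)-J(w,S)-F_w,\qquad p=\min_{i\in S}\{v_i-g(d(i,w))\}.$$

Shu et al. list outbound shipping among the costs, but their displayed revenue formula adds the freight charge without deducting that cost. We take the charge to equal the cost, so that the two cancel. Our results are for this reading.

Under *delivered pricing*, each retailer pays its reserve price and the firm pays $d(i,w)$ per unit shipped:

$$R_{w,S}=\sum_{i\in S}\lambda_i\big(v_i-d(i,w)-c_w\big)-J(w,S)-F_w.$$

In both cases the problem is

$$\max\Big\{\sum_{w,S}R_{w,S}\,x_{w,S}\ :\ \sum_w\sum_{S\ni i}x_{w,S}\le1\ \ \forall i,\quad \sum_Sx_{w,S}\le1\ \ \forall w\Big\}.$$

For delivered pricing, let $\mathrm{OPT}(\varepsilon_1)$ be the optimum when $J$ is multiplied by $1+\varepsilon_1$. For mill pricing, let $\mathrm{OPT}(\varepsilon_1,\varepsilon_2)$ be the optimum when, in addition, $g(d)$ is replaced by $g((1+\varepsilon_2)d)$.

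### 3.3. Properties of the inventory cost

Let $b_i=\sqrt{2K_i\lambda_ih_i}$ be the stand-alone inventory cost of retailer $i$. Put

$$\psi_i(h,T)=\varphi_i(h,T)-\lambda_ihT/2,\qquad \gamma=\varepsilon^2/32.$$

**Lemma 1.** *Let $0<h,h'\le h_i$.*

*(a) $0\le\psi_i(h,T)\le b_i\le\varphi_i(h,T)$.*

*(b) If $h,h'$ are within a factor $1+\gamma$ of each other, and so are $T,T'$, then $|\psi_i(h,T)-\psi_i(h',T')|\le\varepsilon b_i/4$.*

*(c) There is a set $\mathcal T$ of $O(\log(n\Phi)/\varepsilon)$ consecutive powers of $1+\varepsilon$ such that, for every $(w,S)$, some $T\in\mathcal T$ satisfies*

$$\frac{K_w}{T}+\sum_{i\in S}\big(\varphi_i(h_w,T)+\varepsilon b_i\big)\le(1+\varepsilon)J(w,S).$$

**Proof.** We have $\psi_i=\min_\tau\{K_i/\tau+q(\tau)\}$, where $q(\tau)=\lambda_i(h_i\tau-h\min(T,\tau))/2$. The function $q$ is nondecreasing and lies between $0$ and $\lambda_ih_i\tau/2$. This gives the bounds on $\psi_i$. Dropping the last term in the definition of $\varphi_i$ gives $\varphi_i\ge b_i$.

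For (b), passing to $(h',T')$ increases $q(\tau)$ by at most $\gamma\lambda_ih_i\tau$. Take the smaller of the minimizer for $(h,T)$ and $\tau_0=\sqrt{K_i/(\gamma\lambda_ih_i)}$. This shows that

$$\psi_i(h',T')-\psi_i(h,T)\le K_i/\tau_0+\gamma\lambda_ih_i\tau_0=\sqrt{2\gamma}\,b_i=\varepsilon b_i/4.$$

The reverse inequality is symmetric.

For (c), $\varphi_i$ is nondecreasing in $T$ with slope at most $\lambda_ih/2$. Hence the optimal interval satisfies $T^*\ge(n\Phi^3)^{-1/2}$. Setting all intervals to 1 gives $\lambda_ih_wT^*/2\le J(w,S)\le3n\Phi^2$ for $i\in S$, so $T^*\le6n\Phi^4$. Round $T^*$ down to a power of $1+\varepsilon$ and use $b_i\le\varphi_i$. □

## 4. Solution procedure

In this section we solve an abstract selection problem under a sparsity condition, which Section 5 verifies.

### 4.1. The option selection problem

There is a set $O$ of $N$ *options*. Option $o$ has a warehouse $w(o)$, a cost $f_o\ge0$ and contributions $a_{io}\ge0$. A *selection* $X\subseteq O$ contains at most one option per warehouse. Its profit is

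$$\Pi(X)=\sum_{i\in I}a_i(X)-\sum_{o\in X}f_o,\qquad a_i(X)=\max_{o\in X}a_{io},\quad a_i(\emptyset)=0.$$

We are also given benchmark contributions $0\le\hat a_{io}\le a_{io}$ and a number $\alpha\in[0,\varepsilon/2]$. Let $\widehat{\mathrm{OPT}}$ be the optimal profit with $\hat a$ in place of $a$.

A *link* is a pair $(i,o)$ with $\hat a_{io}>0$. Its *route* $P_{io}$ is the vertex set of a fixed shortest path from $w(o)$ to $i$. Option $r$ *covers* the link if

$$a_{ir}\ge(1-\alpha)\hat a_{io}.$$

In particular, $o$ covers its own links.

Two distinct members $o,o'$ of a set $Y\subseteq O$ *collide in $Y$* if they have links $(i,o)$ and $(i',o')$ whose routes meet and neither of which is covered by a member of $Y\setminus\{o,o'\}$. For $\kappa\ge1$, the instance is *$\kappa$-sparse* if every $Y\subseteq O$ has at most $\kappa|Y|$ colliding pairs. We assume this for the rest of Section 4.

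### 4.2. Partitioning the network

A *state* is a pair $(U,C)$, where $U\subseteq V$ and $C$ is a selection. A link is *live* if its route lies in $U$ and no member of $C$ covers it. The *territory* $Z_o$ is the union of the routes of the live links of $o$. It is either empty, or connected and contains $w(o)$.

For $\eta>0$, let $Q(U,C)$ be the polytope of vectors $y\in\mathbb R_+^O$ with

$$\sum_oy_o\le1,\qquad \sum_{r\text{ covers }(i,o)}y_r\le\eta\quad\text{for every live link }(i,o).$$

In the analysis, $y$ will be the unknown distribution of profit over an optimal solution.

**Lemma 2.** *For $y\in Q(U,C)$, the sum of $y_oy_{o'}$ over all ordered pairs with $Z_o\cap Z_{o'}\ne\emptyset$, including $o=o'$, is at most $16\kappa\eta$.*

**Proof.** Put each $o$ in $Y$ independently with probability $1-e^{-y_o/\eta}$. Then $\mathbb E|Y|\le1/\eta$.

Suppose that $o\ne o'$ have intersecting territories, and choose a live link of each so that the routes meet. Let $D$ be the set of options covering either link. Then $o,o'\in D$ and $y(D)\le2\eta$, so

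$$\Pr[Y\cap D=\{o,o'\}]=(e^{y_o/\eta}-1)(e^{y_{o'}/\eta}-1)e^{-y(D)/\eta}\ge\frac{y_oy_{o'}}{e^2\eta^2}.$$

On this event the pair collides. The expected number of collisions is at most $\kappa/\eta$, so unordered distinct pairs contribute at most $e^2\kappa\eta$. The diagonal contributes at most $\eta$, since $y_o\le\eta$ whenever $Z_o\ne\emptyset$. Finally, $2e^2+1<16$. □

We use the following known fact.

**Separator theorem.** *Let $\Gamma$ be the intersection graph of at most $M$ connected vertex sets of $G$, with repetitions allowed. Suppose $\Gamma$ is connected and has $m\ge1$ edges. In polynomial time one can find $O(\sqrt m\log^2M)$ vertices of $\Gamma$ whose removal leaves components with at most three quarters of its vertices.*

Indeed, $\Gamma$ excludes the once-subdivided complete graph of order $t$ as an induced minor (Lee, 2017). Graphs excluding a fixed induced minor have $2/3$-balanced separators of size $O(\sqrt m\log M)$ (Korhonen and Lokshtanov, 2024). The algorithm of Leighton and Rao (1999) finds a $3/4$-balanced separator at most $O(\log M)$ times larger.

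Say that a partition of $U$ *splits* $o$ if $Z_o$ meets more than one part.

**Lemma 3.** *For $0<\delta<1$ there is $\eta$ with $1/\eta=O(\kappa\delta^{-2}\log^6(2N/\delta))$ for which the following holds. Given a state with $|U|\ge2$, one can compute in polynomial time a list of $O(N/\delta^2)$ partitions of $U$ into parts of size at most $|U|/2$. For every $y\in Q(U,C)$, some listed partition splits options of total $y$-weight less than $\delta$.*

**Proof.** *A known $y$.* We first find a partition that splits weight at most $\delta/2$. Let $M=\lceil8N/\delta\rceil$, and take $\lfloor My_o\rfloor$ copies of each nonempty territory. By Lemma 2, their intersection graph has at most $M$ vertices and $16\kappa\eta M^2$ edges.

Different components occupy disjoint subsets of $U$, so at most one occupies more than half of $U$. While there is such a component, delete a separator from it, or delete it if it is a single copy. This stops after $O(\log M)$ rounds. The number of deleted copies is at most

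$$O(\sqrt{\kappa\eta}\,M\log^3M)+1\le\delta M/8+1$$

for a suitable $\eta$. The parts are the sets occupied by the remaining components, together with singletons for the other vertices. An option with a surviving copy is not split. The split weight is therefore at most $(\delta M/8+1+N)/M\le\delta/2$.

*All $y$ at once.* Let $Q_0=Q(U,C)$. While $Q_k$ is nonempty, compute its point $y^k$ of least Euclidean norm by convex quadratic programming. Add the partition found for $y^k$ to the list. Let $D_k$ be the options it splits, and put

$$Q_{k+1}=\{y\in Q_k:y(D_k)\ge\delta\}.$$

If $Q_{k+1}$ is nonempty, the minimality of $y^k$ and the Cauchy–Schwarz inequality give

$$\|y^{k+1}\|^2\ge\|y^k\|^2+\|y^{k+1}-y^k\|^2\ge\|y^k\|^2+\frac{\delta^2}{4N}.$$

All norms are at most 1, so $Q_k$ is empty after $O(N/\delta^2)$ steps. Every $y\in Q_0$ thus has $y(D_k)<\delta$ for some $k$. □

### 4.3. The recursion

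Set $\delta=\varepsilon/(2\lceil\log_2n\rceil)$, take $\eta$ from Lemma 3, and let $s=\lceil\eta^{-1}\ln(nN)\rceil+1$.

In state $(U,C)$, the algorithm tries every set $B$ of at most $s$ new options, located in $U$, such that $C\cup B$ is a selection. If $|U|=1$, it returns

$$\mathrm{Val}(U,C)=\max_B\Big\{\sum_{i\text{ located in }U}a_i(C\cup B)-f(B)\Big\}.$$

Otherwise it also tries every partition $\mathcal U$ in the list for $(U,C\cup B)$, and returns

$$\mathrm{Val}(U,C)=\max_{B,\,\mathcal U}\Big\{\sum_{U'\in\mathcal U}\mathrm{Val}(U',C\cup B)-f(B)\Big\}.$$

The output $X$ is the union of the sets $B$ in a recursion tree attaining $\mathrm{Val}(V,\emptyset)$.

**Proposition 1.** *For a $\kappa$-sparse instance on a minor-free network, $X$ is a selection with $\Pi(X)\ge(1-\varepsilon)\widehat{\mathrm{OPT}}$. The running time is $2^{\kappa\,\mathrm{poly}(\log(nN)/\varepsilon)}$.*

**Proof.** A branch contains at most $\log_2n$ partitions, and each call makes $O((N+1)^snN/\delta^2)$ further calls. This gives the running time.

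Incomparable nodes of a recursion tree have disjoint vertex sets, so $X$ is a selection. Let $C_i$ be the final selection at the leaf containing retailer $i$. The value of the tree is

$$\sum_ia_i(C_i)-f(X)\le\Pi(X).\tag{1}$$

It remains to exhibit one tree of large value.

Take a selection $X^*$ attaining $\widehat{\mathrm{OPT}}$. Assign each retailer that has a positive benchmark contribution from $X^*$ to a best option in $X^*$. Let $S_o$ be the set assigned to $o$. Write $\hat a_o(S)=\sum_{i\in S}\hat a_{io}$ and $\pi_o=\hat a_o(S_o)-f_o$. Optimality gives $\pi_o\ge0$, and $\sum_o\pi_o=\widehat{\mathrm{OPT}}$. Define

$$S_o(C)=\{i\in S_o:\text{no member of }C\text{ covers }(i,o)\}.$$

*Construction of the tree.* Each node has a set of *pending* options from $X^*\setminus C$. At the root, all of $X^*$ is pending. We maintain $C\subseteq X^*$ and the following invariant: if $o$ is pending, then $w(o)\in U$ and $P_{io}\subseteq U$ for all $i\in S_o(C)$.

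Let $\Omega$ be the pending $\pi$-weight on entering a node. Call a live link *heavy* if the pending options covering it have weight greater than $\eta\Omega$. When $|U|\ge2$, repeat these steps.

1. *Retire* every pending $o$ with $\hat a_o(S_o(C))\le f_o$.
2. If no link is heavy, stop. Otherwise, by averaging, some pending option covers at least an $\eta$ fraction of the heavy links. *Open* it by adding it to $C$.

Retired and opened options cease to be pending. No link becomes heavy during this process, and there are at most $nN$ links. Hence at most $s$ options are opened, and they form $B$.

At the end, let $y_o=\pi_o/\Omega$ for pending options and $y_o=0$ otherwise, with $y=0$ if $\Omega=0$. Then $y\in Q(U,C)$. Choose a listed partition that splits pending weight at most $\delta\Omega$, and *discard* the split options.

Every other pending $o$ has $S_o(C)\ne\emptyset$, as it was not retired. Its territory contains $w(o)$ and all routes to $S_o(C)$, and lies in one part. Passing $o$ to that part preserves the invariant.

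When $|U|=1$, at most one option is pending. Perform step 1, and open the option if it remains.

*Value of the tree.* The discarded weight is at most $\delta\,\widehat{\mathrm{OPT}}$ per level, and at most $(\varepsilon/2)\widehat{\mathrm{OPT}}$ in total. A discarded option incurs no cost.

Consider any other $o\in X^*$, and let $C$ be the selection just before it is retired or opened. Suppose $i\in S_o\setminus S_o(C)$. When $(i,o)$ was first covered on the branch of $o$, the invariant placed $i$ in the current set $U$. The covering option therefore belongs to $C_i$, and $a_i(C_i)\ge(1-\alpha)\hat a_{io}$.

If $o$ is retired, it incurs no cost. The retailers in $S_o$ then contribute at least

$$(1-\alpha)\hat a_o(S_o\setminus S_o(C))\ge(1-\alpha)\pi_o$$

to (1). If $o$ is opened, then $o\in C_i$ for every $i\in S_o(C)$. The contribution of $S_o$, net of $f_o$, is at least

$$(1-\alpha)\hat a_o(S_o\setminus S_o(C))+\big[\hat a_o(S_o(C))-f_o\big]\ge(1-\alpha)\pi_o,$$

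because the bracket is positive. The sets $S_o$ are disjoint, so the tree has value at least $(1-\alpha)(1-\varepsilon/2)\widehat{\mathrm{OPT}}\ge(1-\varepsilon)\widehat{\mathrm{OPT}}$. □

## 5. Approximation guarantees

### 5.1. Facility location

Give each option an offset $\beta_o$, and define its *key* at a vertex $u$ by $k_u(o)=d(u,w(o))+\beta_o$. If $u$ lies on a shortest path from $w(o)$ to $v$, the triangle inequality gives

$$k_v(r)-k_v(o)\le k_u(r)-k_u(o)\quad\text{for every option }r.\tag{2}$$

Call a pair in $Y$ *leading* if, at some vertex, all other members of $Y$ have keys strictly larger than both of its keys.

**Lemma 4.** *For any offsets, $Y$ has at most $\nabla|Y|$ leading pairs.*

**Proof.** At each vertex, order $Y$ by key, breaking ties by one fixed order. The *cell* of an option is the set of vertices where it comes first. By (2), a nonempty cell is connected and contains the option's warehouse.

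Let $o$ and $o'$ be first and second at $v$. By (2), only $o$ can precede $o'$ on a shortest path from $w(o')$ to $v$. If the cell of $o'$ is nonempty, the two cells are therefore adjacent. Contracting the cells gives a minor of $G$, so the number of such pairs is at most $\nabla$ times the number of nonempty cells.

If the cell of $o'$ is empty, then $o$ is first at $w(o')$. This gives at most one pair per empty cell. □

**Theorem 1.** *Let $G$ be minor-free. Suppose that, for each retailer $i$, the contribution $a_{io}$ is a nonnegative, nonincreasing function of $k_i(o)$. Then a selection with at least $1-\varepsilon$ times the optimal net profit can be found in time $2^{\mathrm{poly}(\log(nN)/\varepsilon)}$.*

**Proof.** Take $\hat a=a$ and $\alpha=0$. Suppose $o,o'$ collide in $Y$ through routes meeting at $u$. By (2), an option whose key at $u$ is at most $k_u(o)$ covers the link of $o$. The same holds for $o'$. Thus the pair is leading. Apply Lemma 4 and Proposition 1 with $\kappa=\nabla$. □

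The choice $a_{iw}=\lambda_i(v_i-d(i,w)-c_w)^+$ gives the profit form of uncapacitated facility location.

### 5.2. Two-echelon inventory with delivered pricing

With two echelons, a retailer may be cheaper to serve from a distant warehouse whose cycle suits its own. No single set of offsets describes these preferences. We show that a short list of offset vectors accounts for all collisions.

The options are the pairs $o=(w,T)$ with $T\in\mathcal T$. Set

$$f_o=F_w+K_w/T,\qquad \beta_o=c_w+h_wT/2,$$

$$a_{io}=\big(\lambda_i(v_i-k_i(o))-\psi_i(h_w,T)\big)^+,\qquad \hat a_{io}=(a_{io}-\varepsilon b_i)^+,\qquad\alpha=0.$$

A selection $X$ yields a design of profit at least $\Pi(X)$: assign each retailer with a positive contribution to its best option. Lemma 1(c) gives $\widehat{\mathrm{OPT}}\ge\mathrm{OPT}(\varepsilon)$.

Group the options into *classes* by rounding $h_w$ and $T$ down to powers of $1+\gamma$. The number of classes is $q=\mathrm{poly}(\log(n\Phi)/\varepsilon)$.

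**Theorem 2.** *Under delivered pricing on a minor-free network, a design with profit at least $(1-\varepsilon)\mathrm{OPT}(\varepsilon)$ can be found in time $2^{\mathrm{poly}(\log(n\Phi)/\varepsilon)}$.*

**Proof.** Put $\theta_i=b_i/\lambda_i$. Let $(i,o)$ be a link and $u\in P_{io}$. By (2) and Lemma 1(a,b), option $r$ covers the link in either of these cases:

- $k_u(r)\le k_u(o)-\theta_i$;
- $r$ is in the class of $o$, and $k_u(r)\le k_u(o)+3\varepsilon\theta_i/4$.

Let $o,o'$ collide in $Y$ through links $(i,o),(i',o')$ whose routes meet at $u$, labelled so that $\theta_i\ge\theta_{i'}$. Let $\theta$ be the power of two with $\theta/2<\theta_i\le\theta$. Write $\sigma,\sigma'$ for the two classes, and put $x=k_u(o)$ and $x'=k_u(o')$. Every $r\in Y\setminus\{o,o'\}$ satisfies

$$\begin{aligned}k_u(r)&>\max\{x+\varepsilon\theta/4,\ x'-\theta\}&&\text{if }r\in\sigma,\\ k_u(r)&>\max\{x',\ x-\theta\}&&\text{if }r\in\sigma'.\end{aligned}\tag{3}$$

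If $\sigma=\sigma'$, the pair is leading in $Y\cap\sigma$. Otherwise add a number $z$ to all offsets in $\sigma'$, chosen as follows.

- If $x-x'>\theta$, take $z=\theta$. The larger key of the pair is then $x$.
- If $x-x'<-\theta$, take $z=-\theta$. The larger key is then $x'-\theta$.
- Otherwise take the least multiple $z$ of $\varepsilon\theta/4$ with $z\ge x-x'$. The larger key is then $x'+z<x+\varepsilon\theta/4$.

In each case, (3) shows that the pair is leading in $Y\cap(\sigma\cup\sigma')$ under the shifted offsets.

There are $O(\log\Phi)$ values of $\theta$, and $O(1/\varepsilon)$ values of $z$ for each. Summing Lemma 4 over $\sigma,\sigma'$ and $z$ gives $\kappa=O(q\log\Phi/\varepsilon)$. Proposition 1 completes the proof. □

In particular, the profit is at least $(1-\varepsilon)\mathrm{OPT}(0)-\varepsilon J^*$, where $J^*$ is the inventory cost of an optimal design.

### 5.3. Two-echelon inventory with mill pricing

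The options are now triples $o=(w,T,p_o)$, where $T\in\mathcal T$ and $p_o=v_j-g((1+\varepsilon)d(j,w))$ for some retailer $j$. Keep $f_o=F_w+K_w/T$, and define the markup $\mu_o=p_o-c_w-h_wT/2$. Set $\alpha=\varepsilon/4$ and

$$\begin{aligned}a_{io}&=(\lambda_i\mu_o-\psi_i(h_w,T))^+&&\text{if }p_o+g(d(i,w))\le v_i,\\ \hat a_{io}&=(a_{io}-\varepsilon b_i)^+&&\text{if }p_o+g((1+\varepsilon)d(i,w))\le v_i.\end{aligned}$$

Each contribution is zero when its condition fails. As before, a selection yields a feasible design of profit at least $\Pi(X)$, and $\widehat{\mathrm{OPT}}\ge\mathrm{OPT}(\varepsilon,\varepsilon)$.

Delete the options that have no link. The others satisfy $\varepsilon\Phi^{-2}\le\mu_o\le\Phi$. Form classes by rounding $h_w$, $T$ and $\mu_o$ down to powers of $1+\gamma$. Again there are $q=\mathrm{poly}(\log(n\Phi)/\varepsilon)$ classes.

**Lemma 5.** *An option $r$ in the class of $o$ covers the link $(i,o)$ if $p_r\le p_o$ and $d(i,w(r))\le(1+\varepsilon)d(i,w(o))$.*

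**Proof.** Retailer $i$ accepts $r$, since $g$ is nondecreasing. We have $\mu_r\ge(1-\alpha)\mu_o$. Lemma 1(a,b) then gives

$$a_{ir}\ge(1-\alpha)a_{io}-\varepsilon b_i/2\ge(1-\alpha)\hat a_{io}.\qquad\square$$

**Theorem 3.** *Under mill pricing on a minor-free network, with any nondecreasing freight tariff charged at cost, a design with profit at least $(1-\varepsilon)\mathrm{OPT}(\varepsilon,\varepsilon)$ can be found in time $2^{\mathrm{poly}(\log(n\Phi)/\varepsilon)}$.*

**Proof.** Fix $Y\subseteq O$. Call a link of $o\in Y$ *private* if at most one member of $Y\setminus\{o\}$ covers it. Both links of a collision are private.

The *scale* of a link is $0$ if its route has length zero. Otherwise it is the power of two $\rho$ for which the length lies in $[\rho,2\rho)$. There are $L=O(\log\Phi)$ scales.

*Step 1: few private routes pass near a vertex.* Fix a vertex $z$ and a scale $\rho$. We claim that at most $k=O(q/\varepsilon)$ options have a private link of scale $\rho$ whose route comes within $\varepsilon\rho/4$ of $z$.

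Their warehouses lie within $3\rho$ of $z$. Group them by class and by distance to $z$, in intervals of length $\varepsilon\rho/2$. If $\rho=0$, use one group per class. Let $r,o$ be in one group with $p_r\le p_o$. Let $(i,o)$ be the private link in question, and let $u$ be a vertex of its route within $\varepsilon\rho/4$ of $z$. Then

$$\begin{aligned}d(i,w(r))&\le d(i,u)+d(u,z)+d(z,w(o))+\varepsilon\rho/2\\&\le d(i,w(o))+\varepsilon\rho\le(1+\varepsilon)d(i,w(o)).\end{aligned}$$

By Lemma 5, $r$ covers this link. Taking $o$ to have the highest price in its group shows that a group has at most two members. This proves the claim.

Now fix a pair of *witness* routes for each collision $\{o,o'\}$. Label them $P$ and $P'$, owned by $o$ and $o'$, so that their scales satisfy $\rho\ge\rho'$.

*Step 2: very different scales.* If $\rho'\le\varepsilon\rho/8$, then $P$ comes within $\varepsilon\rho/4$ of $w(o')$. By Step 1 there are at most $kL|Y|$ such collisions. This includes the case $\rho=\rho'=0$.

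*Step 3: comparable scales.* Fix $\rho,\rho'$ with $\varepsilon\rho/8<\rho'\le\rho$, and consider only collisions with these scales. Each witness route is contained in $O(1/\varepsilon^2)$ balls of radius $\varepsilon\rho'/4$ centred at its vertices.

For a collision $\{o,o'\}$, let $D$ be the set of options owning a witness route that meets $P\cup P'$. By Step 1, $|D|\le k'$ for some $k'=O(k/\varepsilon^2)$ with $k'\ge2$. Sample each option of $Y$ independently with probability $1/k'$, obtaining $Y'$. Say that the collision *survives* if $Y'\cap D=\{o,o'\}$. This has probability at least $1/(e\,k'^2)$.

Among surviving collisions, witness routes with different owners can meet only if they belong to the same collision. Indeed, each owner is sampled and lies in the set $D$ of the other's collision.

If $w(o)\in P'$, then every route of $o$ meets $P'$, so $o$ is in no other surviving collision. There are at most $|Y'|$ surviving collisions of this kind.

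For each remaining one, shorten $P$ so that it starts at $w(o)$ and stops just before first reaching $P'$. The resulting routes of each option form a connected set. These sets are pairwise disjoint, and each remaining collision makes two of them adjacent. Contracting them gives a minor of $G$, so there are at most $\nabla|Y'|$ such collisions.

Taking expectations, there are at most $e\,k'(\nabla+1)|Y|$ collisions with scales $\rho,\rho'$. Altogether $\kappa=O(qL^2/\varepsilon^3)$, and Proposition 1 applies. □

For a stepwise tariff, the distance allowance affects only warehouse–retailer pairs within a factor $1+\varepsilon$ of a zone boundary.

## 6. Limits of approximation

We now show that the allowances and the restriction on the network are needed.

**Theorem 4.** *Fix $0<\delta<1/2$. Even when $\Phi$ is polynomial in $n$, it is NP-hard to find a design whose profit is at least $n^{\delta-1/2}$ times any of the following:*

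*(a) $\mathrm{OPT}(1,1)$ under mill pricing, or $\mathrm{OPT}(1)$ under delivered pricing, on general networks;*

*(b) $\mathrm{OPT}(1,0)$ under mill pricing on trees;*

*(c) $\mathrm{OPT}(0,1)$ under mill pricing on stars;*

*(d) $\mathrm{OPT}(0)$ under delivered pricing on stars.*

**Proof.** Let $H$ be a connected graph with vertices $1,\dots,m$, where $m\ge2$, and edge set $E$. Create a warehouse for each vertex and a retailer of unit demand for each edge. The edges incident to $l$ are the *own* retailers of warehouse $l$. Each construction has $n=O(m^2)$ and two properties:

1. Warehouse $l$ earns benchmark profit at least $1/2$ by serving its own retailers, together with a dedicated *anchor* retailer in cases (b)–(d).
2. Always $R_{l,S}\le1$, and $R_{l,S}\le0$ if $S$ misses an own retailer.

The benchmark is then at least half the independence number of $H$. The profitable warehouses of any design form an independent set whose size is at least the design's profit. The theorem follows because independent set is NP-hard to approximate within $m^{1-\delta}$ (Zuckerman, 2007).

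Unspecified inbound costs are zero. Unspecified ordering costs and holding rates equal a common inverse polynomial, small enough to add at most $1/4$ to any $J(w,S)$.

(a) Subdivide each edge of $H$ into two unit edges, and put its retailer in the middle with reserve price 2. Let $g(d)=1$ for $d\le2$ and $g(d)=2$ otherwise. Under either policy, an own retailer yields at most 1, with equality attainable, and other retailers yield at most 0. Set $F_l=\deg(l)-1$.

(b), (c) Let $p_l=m+l$. The network consists of $m$ legs joined at a centre, with warehouse $l$ at the end of leg $l$. Its anchor is at the same vertex, with reserve price $p_l$ and demand $A=6m|E|$.

In (b), leg $l$ has length $2m-l$. The tariff is 0 up to distance $2m$ and $3m$ beyond. For $i<j$, retailer $e=\{i,j\}$ lies on leg $i$, at distance $j$ from the centre, with reserve price $p_j$. Put $\bar b_e=0$.

In (c), the legs have length 1. The tariff is 0 below distance 1 and $3m$ otherwise. For $i>j$, retailer $e=\{i,j\}$ lies at leaf $i$, with reserve price $p_j+3m$. Put $\bar b_e=p_j-1$, $h_e=1$ and $K_e=\bar b_e^2/2$, so that $b_e=\bar b_e$.

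In both cases set

$$F_l=p_lA+\sum_{e\ni l}(p_l-\bar b_e)-1\ \ge\ p_lA.$$

Charging $p_l$ gives property 1. For property 2, we may assume that the price $p$ is positive, which excludes the other anchors. If $p>p_l$, the anchor is lost and revenue is at most $5m|E|$. If $p\le p_l-1$, revenue is at most $(p_l-1)A+2m|E|$. Both amounts are below $F_l$.

Suppose $p_l-1<p\le p_l$. A retailer $e=\{i,j\}$ with $l\notin e$ can accept only if $j>l$. In (b) its distance then exceeds $2m$, so it refuses. In (c) its inventory cost is at least $p_j-1\ge p$, so it adds no profit. Each own retailer adds at most $p_l-\bar b_e$, and this amount is at least 1. Property 2 follows.

(d) Let $\bar h=m^2+1$ and $T_0=4m$. All retailers have holding rate $\bar h$. Warehouse $l$ lies at leaf $l$ and has

$$h_l=\bar h-l^2,\qquad c_l=(m+1-l)^2+l^2T_0/2,\qquad K_l=AT_0,$$

with $A$ chosen below. Its anchor is at the same leaf, with demand $2A/(h_lT_0)$ and reserve price $c_l+3h_lT_0/2$. All legs have length $\ell$, equal to the largest anchor reserve price. Thus $\ell\ge m^2$, and no anchor can be served profitably from another leaf.

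For $i<j$, put retailer $e=\{i,j\}$ at leaf $i$, with $K_e=2(m+1-j)^2$. For $T\ge2m$, direct minimization gives

$$\varphi_e(h_l,T)=2(m+1-j)l+h_lT/2.$$

Hence

$$c_l+\varphi_e(h_l,T_0)=(l-j)^2+\Gamma_j,\qquad \Gamma_j=(m+1)^2-j^2+\bar hT_0/2.$$

Set $v_e=2\ell+\Gamma_j+1$. At interval $T_0$, retailer $e$ contributes $1-(l-j)^2$ to each warehouse $l\ne i$, and at least 1 to warehouse $i$. Let $F_l$ be $A-3/4$ plus the contributions at $T_0$ of the own retailers of $l$.

At interval $T$, the anchor's contribution less the warehouse's ordering cost is at most

$$3A-\frac{AT}{T_0}-\frac{AT_0}{T}=A-\frac{A(T-T_0)^2}{TT_0},$$

and is within $1/4$ of this bound. Taking $T=T_0$ gives property 1.

Let $\zeta=1/(2\bar h|E|)$. If $|T-T_0|\le\zeta$, the edge contributions differ from their values at $T_0$ by at most $1/4$ in total, which gives property 2. Finally, choose a polynomially large $A$ with $A\zeta^2/(2T_0^2)>|E|\max_ev_e$. Then any other interval, or omitting the anchor, gives a loss. □

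## 7. Extension and generalization

### 7.1. The Euclidean plane

Draw a segment from every warehouse to every retailer, merge overlaps, and put vertices at all crossings. The result is a planar network of polynomial size with the same warehouse–retailer distances. Theorems 1–3 therefore hold for points in the plane.

### 7.2. Volume-dependent operating costs

Suppose each warehouse also pays a nonnegative, nondecreasing, concave, piecewise linear function of its throughput, with polynomially many pieces. This function is the minimum of its affine pieces. Create separate options for each piece, adding its intercept to $F_w$ and its slope to $c_w$. The proofs are unchanged, and no allowance is needed on this cost.

### 7.3. Further levels

A guarantee that is independent of the margin cannot extend to a second level of facilities with fixed costs, unless NP has quasi-polynomial algorithms. Take construction (a) with $H$ planar and total inventory cost below $1/4$. Route all supply through one upstream facility with fixed cost $k-1/2$. Positive profit is then possible, with or without the allowances, exactly when $H$ has an independent set of size $k$. Deciding this is NP-complete (Garey et al., 1976).

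## 8. Conclusions and future research

On minor-free networks, net profit can be approximated to any accuracy, however small the margin. For facility location the comparison is with the true optimum. The two-echelon VMI model needs a small allowance on inventory costs and, under mill pricing, on distances. Theorem 4 shows that these allowances cannot be removed.

The running times are quasi-polynomial for data of quasi-polynomial range, and their exponents are large. The algorithms are therefore not practical substitutes for branch-and-price. We leave open whether Theorem 1 can be made polynomial, and whether the dependence on $\Phi$ in Theorems 2 and 3 can be reduced.
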